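# Superconvergence Uniform in the Time Horizon for Optimal Control Problems Governed by Possibly Unstable Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidiscrete finite element approximation of semilinear parabolic control problems with pointwise control bounds, using linear elements for the state and costate and piecewise constants for the control. The nonlinearity need not be monotone and may have any growth. We assume that the data are bounded and Hölder continuous in time, and that a bounded solution satisfies a second-order condition on a critical cone and a detectability condition. Then a discrete local minimizer exists whose $L^2$ distance from the projection of the exact control is at most $Ch^{3/2}$ at every time. The state, the costate and a postprocessed control have errors at most $Ch^2$ at every time. Both $C$ and the admissible mesh size depend on the constants in the hypotheses, but not on the time horizon. Examples show that the order $3/2$ is sharp and that detectability cannot be omitted.

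## 1. Introduction

Piecewise constant approximations of optimal controls converge with first order, but several quantities derived from them converge faster. Meyer and Rösch [1] showed this for elliptic problems and introduced a postprocessing step. Linear parabolic problems were treated in [2, 3], and problems with a monotone nonlinearity in [4]. For the latter, with a general convex cost, Dai and Chen [5] proved

$$\|Q_hu-u_h\|_{L^2(0,T;L^2)}\le C_Th^{3/2},\tag{1}$$

where $Q_h$ is the projection onto piecewise constants. They obtained the same order for the distance of the discrete state and costate from the elliptic projections. Their hypotheses include a convexity inequality for the reduced cost, additional regularity of the solution, and an $O(h)$ bound for the measure of the elements cut by the boundary of the active set.

All these works fix the horizon $T$ and allow the constants to depend on it. Long-time estimates are known in other settings. They include shadowing results for uncontrolled equations [6], turnpike results [7], and the sensitivity estimates of Grüne, Schaller and Schiela [8, 9] for problems without control constraints. Finite-dimensional programs with inequality constraints are treated in [10] under a strong second-order condition. We know of no superconvergence estimate for control-constrained parabolic problems that is uniform in $T$.

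We consider the problem

$$\begin{gathered}\min_{u\in K}\int_0^T\!\!\int_\Omega\big(g(y)-y_dy+j(u)-u_du\big)\,dx\,dt,\\ y_t-\operatorname{div}(A\nabla y)+\phi(y)=f+Bu,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0.\end{gathered}\tag{2}$$

The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron. The set $K$ consists of the square integrable controls with $u_a\le u\le u_b$, where $-\infty\le u_a<u_b\le\infty$ are constants. The choice $g(s)=j(s)=s^2/2$ gives the tracking functional, up to a constant.

Under the boundedness, second-order and detectability hypotheses of Section 2, we prove that a discrete local minimizer satisfies

$$\max_{0\le t\le T}\|Q_hu(t)-u_h(t)\|\le Ch^{3/2},\qquad \max_{0\le t\le T}\big(\|y(t)-y_h(t)\|+\|p(t)-p_h(t)\|\big)\le Ch^2\tag{3}$$

for $h\le h_0$, **with $C$ and $h_0$ independent of $T$**. Thus the estimate (1) becomes pointwise in time and uniform in the horizon. It also extends to unstable state equations, for which the discrete state driven by $Q_hu$ can leave $y$ exponentially fast (Example 9).

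Detectability is automatic for the monotone nonlinearities of [5]. We do not need convexity of $g$, a condition on the cut elements, or the $H^1(0,T;H^2)$ regularity assumed there. Some of our assumptions on the data are stronger than those stated in [5]. We take $\phi\in C^2$, $A\in C^1$, $j$ uniformly convex, data that are Hölder continuous in time, and an operator $B$ that acts in space only and whose adjoint preserves regularity.

The stability proof uses exponential weights, an idea that goes back to Combes and Thomas [11] and was applied to optimality systems in [8, 9]. A positive weight preserves the critical cone, so coercivity on that cone suffices. The usual existence argument, minimization over an $L^2$ ball, restricts $h$ in terms of $T$. We replace it by the global minimization of a modified problem.

We write $J=[0,T]$ and $X=L^2(\Omega\times J)$, with inner product $\langle\cdot,\cdot\rangle$. The norms of $L^2(\Omega)$, $H^k(\Omega)$ and $H^{-1}(\Omega)$ are $\|\cdot\|$, $\|\cdot\|_k$ and $\|\cdot\|_{-1}$, and $\|\cdot\|_\infty$ is the maximum norm over all variables. For a fixed $\theta\in(0,1)$, put

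$$[r]_0=\|r\|_{L^\infty(J;L^2)},\qquad [r]_\theta=[r]_0+\sup_{s\ne t}\frac{\|r(t)-r(s)\|}{|t-s|^\theta}.$$

Section 2 states the hypotheses and the scheme. Section 3 contains the auxiliary estimates, and Section 4 proves superconvergence, first for the control and then for the states. Examples and conclusions follow in Sections 5 and 6.

## 2. Approximation of the Optimal Control Problem

The following assumptions hold throughout.

**(A1)** $A\in C^1(\overline\Omega)^{d\times d}$ is symmetric and uniformly positive definite.

**(A2)** $\phi,g,j\in C^2(\mathbb R)$, the function $j''$ is locally Lipschitz, and $j''\ge\alpha>0$.

**(A3)** $B$ is a bounded operator on $L^2(\Omega)$. Its adjoint $B^*$ is also bounded from $L^\infty$ to $L^\infty$, from $H_0^1$ to $H^1$, and from $H^2\cap H_0^1$ to $H^2$.

Multiplication by any $\beta\in W^{2,\infty}(\Omega)$ satisfies (A3). Let $a(v,\chi)=(A\nabla v,\nabla\chi)$ and $\mathcal A=-\operatorname{div}(A\nabla\,\cdot)$. Since $\Omega$ is convex, the Dirichlet operator $\mathcal A$ has domain $H^2\cap H^1_0$. Its smallest eigenvalue is denoted by $\lambda>0$.

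The minimizer of $v\mapsto j(v)-sv$ over $[u_a,u_b]$ is

$$F(s)=\min\{u_b,\max\{u_a,(j')^{-1}(s)\}\}.\tag{4}$$

This function is nondecreasing and Lipschitz with constant $1/\alpha$. We fix a solution $(y,p,u)$ of the optimality system of (2), which reads, with homogeneous Dirichlet conditions,

$$\begin{aligned}y_t+\mathcal Ay+\phi(y)&=f+Bu,& y(0)&=y_0,\\ -p_t+\mathcal Ap+\phi'(y)p&=g'(y)-y_d,& p(T)&=0,\\ u&=F(w),& w&=u_d-B^*p.\end{aligned}\tag{5}$$

Put $c=\phi'(y)$ and $m=g''(y)-\phi''(y)p$, and define

$$\begin{aligned}\mathcal C_\tau&=\{v\in X:\ v\ge0\text{ where }u=u_a,\ \ v\le0\text{ where }u=u_b,\ \ v=0\text{ where }|j'(u)-w|>\tau\},\\ I_\tau&=\{(x,t):\ u_a+\tau\le u(x,t)\le u_b-\tau\}.\end{aligned}$$

The hypotheses on this solution involve positive numbers $M,\kappa,\tau,\Gamma$.

**(H1) Boundedness.** We have $y_0\in H^2\cap H_0^1$ and

$$\|y\|_\infty+\|p\|_\infty+\|y_0\|_2+[f]_\theta+[y_d]_\theta+[u_d]_\theta+\sup_t\|u_d(t)\|_2\le M.\tag{6}$$

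**(H2) Second-order condition.** If $v\in\mathcal C_\tau$ and $z_t+\mathcal Az+cz=Bv$, $z(0)=0$, then

$$\mathcal Q(z,v):=\langle mz,z\rangle+\langle j''(u)v,v\rangle\ge\kappa\big(\|z\|_X^2+\|v\|_X^2\big).\tag{7}$$

**(H3) Detectability.** If $r\in X$ and $-q_t+\mathcal Aq+cq=r$, $q(T)=0$, then

$$\|q\|_X\le\Gamma\big(\|r\|_X+\|B^*q\|_{L^2(I_\tau)}\big).\tag{8}$$

For a fixed $T$, (H3) always holds with some $\Gamma$. Also, (H2) then holds with some $\kappa,\tau$ as soon as $\mathcal Q>0$ for all $v\in\mathcal C_0\setminus\{0\}$, by the usual weak compactness argument (compare [12]). So on a fixed interval only the standard second-order sufficient condition is needed in addition to (H1).

Lemma 2 gives simple criteria for (H3) with $\Gamma$ independent of $T$. Hypothesis (H2) holds with $\kappa$ independent of $T$ if, for instance, $m$ has a fixed positive lower bound. If $c\ge0$, then $\|z\|_X\le\lambda^{-1}\|B\|\|v\|_X$, and it suffices that $\|B\|^2m\ge-\alpha\lambda^2/2$.

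Let $T_h$ be a quasi-uniform family of simplicial meshes of size $h\le1$. Let $U_h$ be the piecewise constants and $V_h\subset H_0^1$ the continuous piecewise linear functions. We denote by $Q_h$ and $P_h$ the $L^2$ projections onto $U_h$ and $V_h$, and by $R_h$ the elliptic projection onto $V_h$.

The discrete problem is to minimize the cost in (2), written $\mathcal J_h(u_h)$, over those $u_h\in K_h=K\cap L^2(J;U_h)$ for which

$$(\partial_ty_h,\chi)+a(y_h,\chi)+(\phi(y_h),\chi)=(f+Bu_h,\chi)\quad\forall\chi\in V_h,\qquad y_h(0)=R_hy_0\tag{9}$$

has a solution $y_h\in H^1(J;V_h)$. Its optimality system consists of (9) and

$$\begin{gathered}-(\partial_tp_h,\chi)+a(\chi,p_h)+(\phi'(y_h)p_h,\chi)=(g'(y_h)-y_d,\chi)\quad\forall\chi\in V_h,\qquad p_h(T)=0,\\ u_h=F(Q_hw_h),\qquad w_h=u_d-B^*p_h.\end{gathered}\tag{10}$$

**Convention.** Constants $C$ and all smallness thresholds depend only on $\Omega,A,B,\phi,g,j,u_a,u_b,\theta$, the mesh regularity, and $M,\kappa,\tau,\Gamma$. A constant that may also depend on $T$ is written $C_T$.

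## 3. Preliminaries

Let $\mathcal A_h$ be the operator on $V_h$ induced by $a$. Set $E(t)=e^{-t\mathcal A}$, $E_h(t)=e^{-t\mathcal A_h}P_h$, and

$$Sr(t)=\int_0^tE(t-s)r(s)\,ds,\qquad S_hr(t)=\int_0^tE_h(t-s)r(s)\,ds.$$

Both operators have norm at most $1/\lambda$ on $X$. Their adjoints $S^*,S_h^*$ solve the backward equations with zero final value. By the spectral theorem,

$$\|\mathcal A^\sigma E(t)\|+\|\mathcal A_h^\sigma E_h(t)\|\le Ct^{-\sigma}e^{-\lambda t/2},\qquad 0\le\sigma\le1.\tag{11}$$

We use the classical estimates [13, Chapter 3]

$$\|E(t)-E_h(t)\|\le Ch^2t^{-1},\qquad \|(E(t)-E_h(t)R_h)v\|\le Ch^2\|v\|_2\quad(v\in H^2\cap H_0^1).\tag{12}$$

They hold for all $t>0$ and require only self-adjointness and $\|(I-R_h)\mathcal A^{-1}\|\le Ch^2$. Inverse and interpolation estimates give, for $\chi\in V_h$ and $v\in H^2\cap H_0^1$,

$$\|\chi\|_\infty\le Ch^{-1/2}\|\chi\|_1,\qquad \|v-\chi\|_\infty\le Ch^{1/2}\|v\|_2+Ch^{-3/2}\|v-\chi\|.\tag{13}$$

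**Lemma 1.** *The following estimates hold, as do their analogues for $S^*$ and $S_h^*$:*

$$[Sr]_\theta+[S_hr]_\theta+\sup_t\|S_hr(t)\|_1\le C[r]_0,\qquad [Sr]_0\le C\|r\|_{L^\infty(J;H^{-1})},\tag{14}$$

$$[(S-S_h)r]_0\le Ch[r]_0,\qquad \|(S-S_h)r\|_X\le Ch\|r\|_X,\tag{15}$$

$$\sup_t\|Sr(t)\|_2\le C[r]_\theta,\qquad [(S-S_h)r]_0\le Ch^2[r]_\theta.\tag{16}$$

*Proof.* For $\sigma<1$, the right side of (11) is integrable over $(0,\infty)$. The choice $\sigma=1/2$ gives the $H^1$ and $H^{-1}$ statements in (14). The choice $\sigma=\theta$ gives the Hölder bounds, through

$$Sr(t)-Sr(s)=(E(t-s)-I)Sr(s)+\int_s^tE(t-t')r(t')\,dt'$$

and its discrete analogue.

Next, $E(2t)-E_h(2t)=(E(t)-E_h(t))E(t)+E_h(t)(E(t)-E_h(t))$. Hence (12) implies

$$\|E(t)-E_h(t)\|\le Ce^{-\lambda t/2}\min\{1,h^2/t\}\le Cht^{-1/2}e^{-\lambda t/2},$$

and Young's convolution inequality gives (15).

For (16), write $r(s)=(r(s)-r(t))+r(t)$ under the integrals. The first part leads to the integrable kernel $(t-s)^{\theta-1}e^{-\lambda(t-s)/2}$, with an additional factor $h^2$ in the case of $S-S_h$. For the second part, use

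$$\int_0^tE(s)\,ds=(I-E(t))\mathcal A^{-1},\qquad \int_0^tE_h(s)\,ds=(I-E_h(t))R_h\mathcal A^{-1},$$

together with the second estimate in (12). ∎

The differential equations in (5) can be written as

$$y=Ey_0+S\ell,\quad p=S^*k,\qquad \ell=f+Bu-\phi(y),\quad k=g'(y)-y_d-\phi'(y)p.\tag{17}$$

Since $\mathcal A_hR_hy_0=P_h\mathcal Ay_0$, we have $[Ey_0]_\theta+[E_hR_hy_0]_\theta\le C$. Under (H1), $[\ell]_0+[k]_0\le C$, so (14) bounds $[y]_\theta$ and $[p]_\theta$. This in turn bounds $[w]_\theta$ and $[u]_\theta$. Using (16) and the embedding $H^2\subset C^{1/2}(\overline\Omega)$, we obtain

$$[\ell]_\theta+[k]_\theta+[w]_\theta+\sup_t\big(\|y\|_2+\|p\|_2+\|w\|_2\big)\le C,\qquad \|w-Q_hw\|_\infty\le Ch^{1/2}.\tag{18}$$

These bounds use neither (H2) nor (H3).

**Lemma 2.** *Assume (H1) and one of the following conditions.*

*(a) $\phi'(y)\ge0$.*

*(b) $B$ is multiplication by $\beta\in W^{2,\infty}(\Omega)$, and there is $T_0>0$ such that every closed interval $J'\subset J$ of length $T_0$ admits a point $(x,t)\in\overline\Omega\times J'$ with*

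$$|\beta(x)|\ge2\tau,\qquad u_a+2\tau\le u(x,t)\le u_b-2\tau.$$

*Then (H3) holds with $\Gamma$ independent of $T$. In case (b), $\Gamma$ may depend on $T_0$.*

*Proof.* In case (a), testing the equation with $q$ gives $\lambda\|q\|_X\le\|r\|_X$.

Consider case (b). By (18) and the inequality $\|v\|_\infty\le C\|v\|^{1/4}\|v\|_2^{3/4}$, the control $u$ has a modulus of continuity on $\overline\Omega\times J$ that is independent of $T$. Hence there are $t_*\in(0,T_0]$ and finitely many open balls in $\Omega$, all independent of $T$, with the following property. Each window $\Omega\times J'$ contains a cylinder $O\times(t',t'+t_*)\subset I_\tau$ on which $|\beta|\ge\tau$, where $O$ is one of these balls.

Let $c_0$ be the bound for $|c|$ given by (H1). We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ such that

$$\|q(0)\|\le\varepsilon\|q(t_*)\|+C_\varepsilon\|q\|_{L^2(O\times(0,t_*))}\tag{19}$$

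whenever $-q_t+\mathcal Aq+\bar cq=0$ on $(0,t_*)$ with $\|\bar c\|_\infty\le c_0$.

Otherwise there are potentials $\bar c_n$ and solutions $q_n$ with $\|q_n(t_*)\|=1$, $\|q_n(0)\|\ge\varepsilon$, and $q_n\to0$ in $L^2(O\times(0,t_*))$. The $q_n$ are bounded in $L^2(H_0^1)\cap H^1(H^{-1})$, and $q_n(0)$ is bounded in $H_0^1$ by (11). Along a subsequence, $\bar c_n\to\bar c$ weakly-$*$, $q_n\to q$ in $L^2$, and $q_n(0)\to q(0)$ in $L^2(\Omega)$. The limit solves the equation with potential $\bar c$ and vanishes on $O\times(0,t_*)$.

We now use the unique continuation theorem of [14]. For a $C^1$ principal part, a bounded potential and a connected domain, a solution in $L^2_{\rm loc}(H^2_{\rm loc})$ that vanishes on $O\times(0,t_*)$ vanishes on $\Omega\times(0,t_*)$. This contradicts $\|q(0)\|\ge\varepsilon$ and proves (19).

Let $q,r$ be as in (H3). Set $t_i=T-iT_0$, $W_i=\Omega\times([t_{i+1},t_i]\cap J)$, and

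$$b_i=\|r\|_{L^2(W_i)}+\|B^*q\|_{L^2(W_i\cap I_\tau)}.$$

On a full window, split $q$ into the homogeneous solution with value $q(t_i)$ at $t_i$ and a remainder. The remainder is bounded by $Cb_i$ in $L^\infty(L^2)$. The homogeneous solution grows by a factor at most $e^{c_0T_0}$ on each side of the cylinder's time interval. Thus (19), with $\varepsilon=\frac12e^{-2c_0T_0}$, gives

$$\|q(t_{i+1})\|\le\tfrac12\|q(t_i)\|+Cb_i.$$

Since $q(T)=0$, it follows that $\sum_{t_i\ge0}\|q(t_i)\|^2\le C\sum_ib_i^2$. On every window, including a final shorter one, $\|q\|_{L^2(W_i)}\le C(\|q(t_i)\|+b_i)$. Summing the squares proves (8). ∎

From now on (H1)–(H3) are assumed. The next lemma is the basic stability estimate.

**Lemma 3.** *For all $z\in X$ and $v\in\mathcal C_\tau$,*

$$\mathcal Q(z,v)\ge\frac\kappa2\big(\|z\|_X^2+\|v\|_X^2\big)-C\|z+S(cz-Bv)\|_X^2.\tag{20}$$

*Moreover, let $z,q,v,\xi\in L^\infty(J;L^2)$ satisfy*

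$$v\in\mathcal C_\tau,\qquad \xi v\ge\big(j''(u)-\tfrac\kappa4\big)v^2\ \text{ a.e.},\qquad |\xi|\le\big(j''(u)+\tfrac\kappa4\big)|v|\ \text{ on }I_\tau,\tag{21}$$

*and define*

$$\rho_1=z+S(cz-Bv),\qquad \rho_2=q+S^*(cq-mz),\qquad \rho_3=\xi+B^*q.$$

*Then*

$$[z]_0+[q]_0\le C\big([\rho_1]_0+[\rho_2]_0+[\rho_3]_0\big).\tag{22}$$

*Proof.* *Step 1: coercivity with a residual.* Define $\mathcal L:X\times X\to X$ by $\mathcal L(z,v)=z+S(cz-B(1_{I_\tau}v))$. For $r\in X$ and $\pi=S^*r$,

$$\mathcal L^*r=(r+c\pi,\,-1_{I_\tau}B^*\pi),\qquad -\pi_t+\mathcal A\pi+c\pi=r+c\pi.$$

By (H3), $\|\pi\|_X\le C\|\mathcal L^*r\|$, and therefore $\|r\|_X\le C\|\mathcal L^*r\|$. So $\mathcal L$ has a right inverse of norm at most $C$.

Given $z$ and $v\in\mathcal C_\tau$, we can thus find $z^1,v^1$, with $v^1=0$ outside $I_\tau$, such that

$$z^1+S(cz^1-Bv^1)=\rho_1,\qquad \|z^1\|_X+\|v^1\|_X\le C\|\rho_1\|_X.$$

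The cone imposes no restriction on $I_\tau$, so (7) applies to $(z-z^1,v-v^1)$. The boundedness of $\mathcal Q$ and Young's inequality give (20).

*Step 2: an estimate in $X$.* Let $R=\sum_i\|\rho_i\|_X$. The function $\pi=q-\rho_2$ solves $-\pi_t+\mathcal A\pi+c\pi=mz-c\rho_2$ with $\pi(T)=0$. By (H3) and the last condition in (21),

$$\|q\|_X\le C(\|z\|_X+\|v\|_X+R).\tag{23}$$

Since $z-\rho_1=S(Bv-cz)$ and $q-\rho_2=S^*(mz-cq)$, we have

$$\langle z-\rho_1,mz-cq\rangle=\langle Bv-cz,q-\rho_2\rangle.$$

Equivalently,

$$\langle mz,z\rangle+\langle\xi,v\rangle=\langle\rho_1,mz-cq\rangle-\langle\rho_2,Bv-cz\rangle+\langle\rho_3,v\rangle.$$

By (21), the left side is at least $\mathcal Q(z,v)-\frac\kappa4\|v\|_X^2$. Using (20), (23) and Young's inequality, we get

$$\|z\|_X+\|q\|_X+\|v\|_X\le CR.\tag{24}$$

*Step 3: localization in time.* Fix $\bar t\in J$ and let $\eta(t)=e^{-\gamma|t-\bar t|}$, where $0<\gamma\le\lambda/2$. Conditions (21) are preserved when $v$ and $\xi$ are multiplied by $\eta$. Hence (24) applies to $(\eta z,\eta q,\eta v,\eta\xi)$, whose residuals are

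$$\eta\rho_1+(S\eta-\eta S)(cz-Bv),\qquad \eta\rho_2+(S^*\eta-\eta S^*)(cq-mz),\qquad \eta\rho_3.$$

Because $|1-\eta(t)/\eta(s)|\le e^{\gamma|t-s|}-1$,

$$\|(S\eta-\eta S)r\|_X\le\|\eta r\|_X\int_0^\infty e^{-\lambda s}(e^{\gamma s}-1)\,ds\le\frac{2\gamma}{\lambda^2}\|\eta r\|_X,$$

and the same holds for $S^*$. We fix $\gamma$, independently of $T$, so small that these terms can be absorbed. Since $\int_J\eta^2\le1/\gamma$,

$$\|\eta z\|_X+\|\eta q\|_X+\|\eta v\|_X\le C\sum_i[\rho_i]_0.$$

Finally, for almost every $\bar t$, the Cauchy–Schwarz inequality gives

$$\|z(\bar t)\|\le[\rho_1]_0+\int_0^{\bar t}e^{-\lambda(\bar t-s)}\|(Bv-cz)(s)\|\,ds\le[\rho_1]_0+C\|\eta(Bv-cz)\|_X.$$

The same argument with $S^*$ bounds $\|q(\bar t)\|$. This proves (22). ∎

We also need to commute averaging with the function $F$. The next proof starts from the known fact that a convex Lipschitz function of a $W^{2,1}$ function has a gradient of bounded variation. See Savaré [15] for the positive part.

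**Lemma 4.** *Let $\psi:\mathbb R\to\mathbb R$ be convex with Lipschitz constant $L$. For $\omega\in H^2(\Omega)$ and $\chi\in H^1(\Omega)$,*

$$\|Q_h\psi(\omega)-\psi(Q_h\omega)\|\le CLh^{3/2}\|\omega\|_2,\tag{25}$$

$$|(\psi(\omega)-\psi(Q_h\omega),\chi)|\le CLh^2\|\omega\|_2\|\chi\|_1.\tag{26}$$

*Proof.* By scaling, extension and approximation, we may assume that $L=1$, $\psi$ is smooth, $\omega\in C_c^\infty(\mathbb R^d)$ and $\chi\in H^1(\mathbb R^d)$. Put $\zeta=\psi(\omega)$ and $G=|D^2\zeta|+|D^2\omega|$. Since $\psi''\ge0$,

$$G\le\psi''(\omega)|\nabla\omega|^2+2|D^2\omega|=\Delta\zeta-\psi'(\omega)\Delta\omega+2|D^2\omega|.$$

Integration by parts gives

$$\int_{\mathbb R^d}G\varphi\le C\|\omega\|_2\|\varphi\|_{H^1(\mathbb R^d)}\qquad\text{for }0\le\varphi\in H^1(\mathbb R^d).\tag{27}$$

By Jensen's inequality, $D_h=Q_h\zeta-\psi(Q_h\omega)\ge0$. On an element $e$ with centroid $x_e$, let $l_\omega,l_\zeta$ be the affine functions with the same mean and mean gradient as $\omega,\zeta$. The function $b=\psi(l_\omega)-l_\zeta$ is convex, so

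$$D_h|_e=-b(x_e)\le b(x)-2b\big((x+x_e)/2\big),\qquad x\in e.$$

We integrate over $e$, use $|b|\le|\omega-l_\omega|+|\zeta-l_\zeta|$, and apply Poincaré's inequality twice. This yields

$$|e|\,D_h|_e\le(1+2^{d+1})\int_e|b|\le Ch^2\int_eG.$$

Let $\varphi(x)$ be the mean of $|\chi|$ over the ball of radius $h$ about $x$. Then $\|\varphi\|_{H^1(\mathbb R^d)}\le C\|\chi\|_1$, and $Q_h|\chi|\le C\varphi$ by quasi-uniformity. Hence (27) implies

$$(D_h,|\chi|)\le Ch^2\int_\Omega G\,Q_h|\chi|\le Ch^2\|\omega\|_2\|\chi\|_1.\tag{28}$$

Also,

$$|(\zeta-Q_h\zeta,\chi)|=|(\zeta-Q_h\zeta,\chi-Q_h\chi)|\le Ch^2\|\omega\|_1\|\chi\|_1,$$

which together with (28) proves (26).

Finally, $D_h\le Q_h|\omega-Q_h\omega|\le ChQ_h|\nabla\omega|$. Thus $\|D_h\|^2\le Ch(D_h,|\nabla\omega|)$, and (28) with $\chi=|\nabla\omega|$ proves (25). ∎

By (A2), $F'$ has bounded variation on every bounded interval. On such an interval, $F$ is a difference of two convex functions that are Lipschitz on $\mathbb R$. Hence (25) and (26) hold for $F$, with $L$ depending on a bound for $\|\omega\|_\infty$.

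We now introduce the modified discrete problem. Let

$$0<\delta\le\min\{1,\tau/2,\alpha\tau/4\},\qquad \|w-Q_hw\|_\infty\le\delta/2.\tag{29}$$

The second condition holds for small $h$ by (18). We write $\varepsilon(\delta)$ for quantities that tend to zero with $\delta$, uniformly in $T$ and $h$.

Put $u^\pm=F(Q_hw\pm\delta)$ and $D=\{u_a<u^-,\ u^+<u_b\}$. Then $u^-\le u\le u^+$ and $u^+-u^-\le2\delta/\alpha\le\tau/2$. It follows that $I_\tau\subset D\subset\{u_a<u<u_b\}$. Where $|j'(u)-w|>\tau$, (29) gives $u^-=u^+=u$. Consequently,

$$v\in X,\quad u^-\le v\le u^+\text{ outside }D\quad\Longrightarrow\quad v-u\in\mathcal C_\tau.\tag{30}$$

Let $\widetilde K_h$ be the set of $v\in L^2(J;U_h)$ with $u^-\le v\le u^+$ outside $D$. No constraint is imposed on $D$.

Let $\tilde j(x,t,\cdot)$ equal $j$ on $[u^-,u^+]$, and continue it by the second-order Taylor polynomials of $j$ at the endpoints. Let $\widetilde F(x,t,s)$ be the minimizer of $v\mapsto\tilde j(v)-sv$, taken over $\mathbb R$ on $D$ and over $[u^-,u^+]$ elsewhere. Then $\widetilde F$ is Lipschitz in $s$ with constant $1/\alpha$, and

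$$|\tilde j''-j''(u)|\le\varepsilon(\delta),\qquad \widetilde F(s)=F(s)\ \text{ if }|s-Q_hw|\le\delta.\tag{31}$$

In particular, $\widetilde F(w)=u$.

For small $\delta$ and every $\xi\in L^\infty(J;L^2)$, the function $v=\widetilde F(w+\xi)-u$ satisfies (21). The cone condition is (30). Adding the variational inequalities of the two minimizers gives $\xi v\ge(\tilde j'(u+v)-\tilde j'(u))v$. On $D$ we have $\xi=\tilde j'(u+v)-\tilde j'(u)$. The other two conditions therefore follow from (31).

Next, let $s^\delta$ be the projection of $s$ onto $[y-\delta,y+\delta]$. Let $\tilde\phi(x,t,s)$ and $\tilde g(x,t,s)$ agree with $\phi$ and $g$ on that interval, and be determined elsewhere by

$$\tilde\phi'(s)=\phi'(s^\delta),\qquad \tilde g'(s)=g'(s^\delta)+m(s-s^\delta).$$

The modified problem is the discrete problem with $\tilde\phi,\tilde g,\tilde j,\widetilde K_h$ in place of $\phi,g,j,K_h$. We denote its cost by $\widetilde{\mathcal J}_h$. Its state exists for every control, since $\tilde\phi$ is globally Lipschitz. With $w_h=u_d-B^*p_h$, its optimality system is

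$$\begin{gathered}y_h=E_hR_hy_0+S_h\ell_h,\qquad p_h=S_h^*k_h,\qquad u_h=\widetilde F(Q_hw_h),\\ \ell_h=f+Bu_h-\tilde\phi(y_h),\qquad k_h=\tilde g'(y_h)-y_d-\tilde\phi'(y_h)p_h.\end{gathered}\tag{32}$$

**Lemma 5.** *There is $\delta>0$ such that the modified problem has a global minimizer for all sufficiently small $h$. Every solution of (32) satisfies, for every $\omega\in L^\infty(J;L^2)$,*

$$\begin{aligned}[y_h-y]_0+[p_h-p]_0\le C\Big(&h^2+[(S_h-S)\ell_h]_0+[(S_h^*-S^*)k_h]_0\\&+[\omega-w_h]_0+[SB(u_h-\widetilde F(\omega))]_0\Big),\end{aligned}\tag{33}$$

*and also*

$$\|y_h-y\|_\infty+\|p_h-p\|_\infty\le Ch^{1/2}.\tag{34}$$

*Proof.* Write $z=y_h-y$, $q=p_h-p$ and $z^\delta=y_h^\delta-y$. Then

$$\ell_h-\ell=B(u_h-u)-cz-N_1,\qquad k_h-k=mz-cq+N_2,\tag{35}$$

where $N_1=\tilde\phi(y+z)-\phi(y)-cz$ and

$$\begin{aligned}N_2={}&\big(g'(y+z^\delta)-g'(y)-g''(y)z^\delta\big)-p\big(\phi'(y+z^\delta)-c-\phi''(y)z^\delta\big)\\&-\big(\phi'(y+z^\delta)-c\big)q.\end{aligned}$$

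However large $z$ and $q$ are, we have pointwise

$$|N_1|\le\varepsilon(\delta)|z|,\qquad |N_2|\le\varepsilon(\delta)(|z|+|q|).\tag{36}$$

Subtracting (17) from (32) gives

$$\begin{aligned}z+S(cz-B(u_h-u))&=(E_hR_h-E)y_0+(S_h-S)\ell_h-SN_1,\\ q+S^*(cq-mz)&=(S_h^*-S^*)k_h+S^*N_2.\end{aligned}\tag{37}$$

*Existence.* The first identity in (37) holds for any $u_h\in\widetilde K_h$ and its modified state. Put $v=u_h-u$, which lies in $\mathcal C_\tau$, and $Z=\|z\|_X+\|v\|_X$. By (15), (35) and (36),

$$\|z+S(cz-Bv)\|_X\le C_T+C(h+\varepsilon(\delta))Z.$$

The function $\tilde g'(y+z)-mz$ is bounded. Together with (31), this gives

$$\widetilde{\mathcal J}_h(u_h)\ge\tfrac12\mathcal Q(z,v)-\varepsilon(\delta)\|v\|_X^2-C_T(1+Z).$$

By (20), $\widetilde{\mathcal J}_h(u_h)\ge\frac\kappa{16}Z^2-C_T(1+Z)$ once $\delta$ and $h$ are small. This smallness does not depend on $T$.

Minimizing sequences are therefore bounded in $X$. Their states are bounded in $H^1(J;V_h)$, and hence relatively compact in $C(J;V_h)$. Since $\tilde j$ is convex and $\widetilde K_h$ is nonempty, closed and convex, a minimizer exists. The modified data are continuously differentiable in $s$, and $\tilde j$, $u^\pm$ and $1_D$ are constant in $x$ on each element. So the first-order conditions for this minimizer are (32).

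*Proof of (33).* Apply (22) with $\xi=\omega-w$ and $v=\widetilde F(\omega)-u$. Then $\rho_3=\omega-w_h$. The residuals $\rho_1,\rho_2$ are the right sides of (37), with $SB(u_h-\widetilde F(\omega))$ added to the first. The initial-value term is $O(h^2)$ by (12).

The number $Y=[z]_0+[q]_0$ is finite, since $y_h,p_h\in C(J;V_h)$. By (14) and (36), the terms $SN_1$ and $S^*N_2$ contribute at most $C\varepsilon(\delta)Y$, with $C$ independent of $\delta$. We now fix $\delta$ so small that they can be absorbed. This proves (33).

*Proof of (34).* We have $[u_h-u]_0\le C[Q_hw_h-w]_0\le C(h+Y)$. By (35),

$$[\ell_h-\ell]_0+[k_h-k]_0\le C(h+Y).\tag{38}$$

Now (14) gives $\sup_t\|p_h\|_1\le C(1+Y)$, and hence $[Q_hw_h-w_h]_0\le Ch(1+Y)$.

Take $\omega=Q_hw_h$ in (33). The last term vanishes, and (15) yields $Y\le Ch(1+Y)$. Thus $Y\le Ch$ for small $h$.

To pass to the maximum norm, split

$$y_h-y=S_h(\ell_h-\ell)+\big(E_hR_hy_0+S_h\ell-y\big).$$

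The first term is $O(h)$ in $L^\infty(J;H^1)$, by (14) and (38). The second is $O(h^2)$ in $L^\infty(J;L^2)$, by (12), (16) and (18). By (13) and (18), both are $O(h^{1/2})$ in the maximum norm. The same argument applies to $p_h-p=S_h^*(k_h-k)+(S_h^*k-p)$. ∎

## 4. Superconvergence Results

We begin with the control variable.

**Theorem 6.** *Assume (A1)–(A3), and let the solution $(y,p,u)$ of (5) satisfy (H1)–(H3). There are positive constants $\delta_0,h_0,C$, independent of $T$, such that the following holds for $h\le h_0$.*

*(i) The discrete problem has a local minimizer $u_h$, in the norm of $X$, whose state and costate satisfy*

$$\|y_h-y\|_\infty+\|p_h-p\|_\infty\le\delta_0.\tag{39}$$

*(ii) Every solution of (9)–(10) that satisfies (39) obeys*

$$\max_{0\le t\le T}\|Q_hu(t)-u_h(t)\|\le Ch^{3/2}.\tag{40}$$

*In particular, $\|Q_hu-u_h\|_{L^2(J;L^2)}\le C\sqrt T\,h^{3/2}$.*

*Proof.* Take $\delta$ from Lemma 5. Using (A3), choose $\delta_0\le\delta/2$ so that (39) implies $\|w_h-w\|_\infty\le\delta/2$. By (31), the systems (9)–(10) and (32) coincide for triplets satisfying (39). By (34), every solution of (32) satisfies (39) when $h$ is small.

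(i) Let $u_h$ be a global minimizer of the modified problem. It solves (9)–(10), satisfies (39), and lies between $u^-$ and $u^+$. We show that it is a local minimizer of $\mathcal J_h$.

For $v\in L^2(J;U_h)$ near $u_h$, let $y_h(v)$, $p_h(v)$ and $w_h(v)=u_d-B^*p_h(v)$ be given by the unmodified differential equations. By continuous dependence for ordinary differential equations, there is a ball $\mathcal B$ about $u_h$ in $L^2(J;U_h)$ on which they exist and satisfy

$$\|y_h(v)-y\|_\infty\le\delta,\qquad \|w_h(v)-w\|_\infty\le\delta.$$

Its radius may depend on $h$ and $T$.

Let $v\in K_h\cap\mathcal B$, and let $v'$ be its pointwise projection onto $[u^-,u^+]$. Then $v'\in\widetilde K_h\cap\mathcal B$, and

$$\mathcal J_h(v')=\widetilde{\mathcal J}_h(v')\ge\widetilde{\mathcal J}_h(u_h)=\mathcal J_h(u_h).$$

The part of $\mathcal J_h$ that does not involve $j$ has gradient $-Q_hw_h(\cdot)$. By convexity of $j$ and the mean value theorem, some $v''$ on the segment from $v'$ to $v$ satisfies

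$$\mathcal J_h(v)-\mathcal J_h(v')\ge\langle j'(v')-Q_hw_h(v''),\,v-v'\rangle.$$

Where $v>v'$, we have $v'=u^+<u_b$, so $j'(v')\ge Q_hw+\delta\ge Q_hw_h(v'')$. Where $v<v'$, we have $v'=u^->u_a$, so $j'(v')\le Q_hw-\delta\le Q_hw_h(v'')$. The right side is therefore nonnegative, and $\mathcal J_h(v)\ge\mathcal J_h(u_h)$.

(ii) The given triplet solves (32), so Lemma 5 applies to it. By (39), $[\ell_h]_0+[k_h]_0\le C$, and (14) gives $[y_h]_\theta+[p_h]_\theta\le C$. Since $u_h=F(Q_hw_h)$, we also have $[u_h]_\theta\le C$. Hence $[\ell_h]_\theta+[k_h]_\theta\le C$, and (16) yields

$$[(S_h-S)\ell_h]_0+[(S_h^*-S^*)k_h]_0\le Ch^2.\tag{41}$$

Set $\bar p=S^*k_h$ and $\omega=u_d-B^*\bar p$. By (16), (41) and (A3),

$$\sup_t\big(\|\bar p\|_2+\|\omega\|_2\big)\le C,\qquad [\bar p-p_h]_0+[\omega-w_h]_0\le Ch^2.\tag{42}$$

From (13), (34) and (42) we obtain $\|\omega-w\|_\infty\le Ch^{1/2}$. Thus $\widetilde F(\omega)=F(\omega)$ for small $h$. Write

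$$u_h-F(\omega)=\big(F(Q_hw_h)-F(Q_h\omega)\big)+\big(F(Q_h\omega)-F(\omega)\big).$$

We estimate the first term by (42). For the second we use (26), with test functions $B^*\chi$, $\chi\in H_0^1$. This gives

$$\sup_t\|B(u_h-F(\omega))\|_{-1}\le Ch^2.$$

By (14), the last term of (33) is $O(h^2)$. Inserting (41) and (42) in (33), we conclude that

$$[y_h-y]_0+[p_h-p]_0\le Ch^2.\tag{43}$$

Since $u_h=F(Q_hw_h)$ and $F$ is Lipschitz, (43) implies

$$\big[(Q_hu-u_h)-\big(Q_hF(w)-F(Q_hw)\big)\big]_0\le Ch^2.\tag{44}$$

By (18) and (25), $[Q_hF(w)-F(Q_hw)]_0\le Ch^{3/2}$. All these functions are continuous in time with values in $L^2(\Omega)$, so (40) follows. ∎

We turn to the state and costate. We include the postprocessed control $\hat u_h=F(u_d-B^*p_h)$, defined as in [1].

**Theorem 7.** *Under the assumptions of Theorem 6, let $h\le h_0$ and let $(y_h,p_h,u_h)$ satisfy (9), (10) and (39). Then*

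$$[y-y_h]_0+[p-p_h]_0+[u-\hat u_h]_0+[y_h-R_hy]_0+[p_h-R_hp]_0\le Ch^2.\tag{45}$$

*If in addition $y,p\in H^1(J';H^2)$ on an interval $J'\subset J$, then*

$$\begin{aligned}&\|y_h-R_hy\|_{L^2(J';H^1)}+\|p_h-R_hp\|_{L^2(J';H^1)}\\&\qquad\le Ch^2\Big(1+|J'|^{1/2}+\|y_t\|_{L^2(J';H^2)}+\|p_t\|_{L^2(J';H^2)}\Big).\end{aligned}\tag{46}$$

*The constant $C$ is independent of $T$ and $J'$.*

*Proof.* Estimate (45) follows from (43), the Lipschitz continuity of $F$, the bounds (18), and $\|v-R_hv\|\le Ch^2\|v\|_2$.

For (46), write

$$u_h-u=\big(F(Q_hw_h)-F(Q_hw)\big)+\big(F(Q_hw)-F(w)\big).$$

By (26) and (43), $\sup_t\|B(u_h-u)\|_{-1}\le Ch^2$. Hence, by (35) and (43),

$$\sup_t\big(\|\ell_h-\ell\|_{-1}+\|k_h-k\|\big)\le Ch^2.$$

The function $\vartheta=y_h-R_hy$ satisfies

$$(\vartheta_t,\chi)+a(\vartheta,\chi)=(\ell_h-\ell,\chi)+(y_t-R_hy_t,\chi)\qquad\forall\chi\in V_h.$$

Choosing $\chi=\vartheta$ gives

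$$\frac d{dt}\|\vartheta\|^2+a(\vartheta,\vartheta)\le Ch^4\big(1+\|y_t\|_2^2\big).$$

We integrate over $J'$ and bound $\vartheta$ at the left endpoint by (45). The costate is treated in the same way backward in time, with $k_h-k$ in place of $\ell_h-\ell$. ∎

## 5. Examples

Both examples are worked out analytically. Let $\Omega=(0,1)^2$, $A=I$, $B=I$, $u_a=0$, $u_b=\infty$, and $g(s)=j(s)=s^2/2$. Then $F(s)=s^+$ and $\lambda=2\pi^2$, with eigenfunction $\varphi_1=\sin\pi x_1\sin\pi x_2$. The mesh consists of $n\times n$ squares cut by parallel diagonals, where $n$ is a power of two.

In both examples $y=y_d=y_0$ is independent of time and $p=0$. Thus $m=1$, and (H1) and (H2) hold uniformly in $T$, with $\kappa=1$.

**Example 8 (sharpness).** Let $\phi\in C^2(\mathbb R)$ be arbitrary. One may take $\phi(s)=-30s-s^3$, for which the linearized equation is unstable. Set

$$y=\varphi_1,\qquad u_d=x_1-\tfrac13,\qquad u=u_d^+,\qquad f=\lambda\varphi_1+\phi(\varphi_1)-u.$$

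Lemma 2(b) applies with $\tau=1/4$ and $T_0=1$. So Theorems 6 and 7 hold with the same constants for every $T$.

Here $w=u_d$. The line $x_1=1/3$ crosses one column of squares, at relative position $1/3$ or $2/3$. On each triangle of that column, scaling gives

$$Q_h(w^+)-(Q_hw)^+=\min\{Q_h(w^+),\,Q_h((-w)^+)\}\ge C^{-1}h.$$

The column has area $1/n$. By (40) and (44), for all small $h$,

$$C^{-1}h^{3/2}\le\|Q_hu(t)-u_h(t)\|\le Ch^{3/2}\qquad\text{for all }T>0,\ t\in[0,T].$$

Hence both the exponent $3/2$ and the factor $\sqrt T$ in Theorem 6 are sharp.

**Example 9 (instability and detectability).** Let $\phi(s)=-\Lambda s$ with $\Lambda>\lambda$. For $\nu\in\{0,1\}$, set

$$y=-\varphi_1,\qquad u=u_d=\nu,\qquad f=(\Lambda-\lambda)\varphi_1-\nu.$$

Let $(\lambda_h,\varphi_h)$ be the first eigenpair of $\mathcal A_h$, with $\|\varphi_h\|=1$. The stiffness matrix is the five-point Laplacian, whose inverse is positive, and the mass matrix is nonnegative. By the Perron–Frobenius theorem we may take $\varphi_h\ge0$. For small $h$ we have $\lambda<\lambda_h<\Lambda$.

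For a discrete control $v_h$, put $b(t)=(y_h(v_h)(t)-R_hy,\varphi_h)$. Since $(R_h\varphi_1,\varphi_h)=(\lambda/\lambda_h)(\varphi_1,\varphi_h)$, equation (9) gives $b(0)=0$ and

$$b'=(\Lambda-\lambda_h)b+(v_h-\nu,\varphi_h)+\sigma_h,\qquad \sigma_h=\Lambda\Big(1-\frac\lambda{\lambda_h}\Big)(\varphi_1,\varphi_h)>0.$$

Therefore every control $v_h\ge\nu$ satisfies

$$\|y_h(v_h)(t)-R_hy\|\ge\frac{\sigma_h}{\Lambda-\lambda_h}\big(e^{(\Lambda-\lambda_h)t}-1\big).\tag{47}$$

For $\nu=1$, Lemma 2(b) applies, and the optimal discrete state stays within $Ch^2$ of $y$ for every horizon. Yet by (47) the state $y_h(Q_hu)$ leaves $y$ exponentially fast. So the uniform estimate cannot be obtained by bounding the error of this intermediate state.

For $\nu=0$, (47) holds for every admissible discrete control. For fixed small $h$ and large $T$, no discrete state satisfies (39) or (45). Since (H1) and (H2) hold uniformly, hypothesis (H3) cannot be omitted.

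## 6. Conclusion

For bounded solutions satisfying the second-order condition (H2) and the detectability condition (H3), with data as in (A1)–(A3) and (H1), superconvergence of order $3/2$ holds at every time with constants independent of the horizon. The state, costate and postprocessed control converge with order two in the same sense. The state equation may be unstable. When $B$ is a multiplication operator, detectability only requires the control to keep a fixed distance from its bounds at one point in each time window of fixed length, at which the multiplier is bounded away from zero. Time discretization and control operators that are nonlocal in time are not treated here.

## References

[1] C. Meyer and A. Rösch, "Superconvergence properties of optimal control problems," *SIAM Journal on Control and Optimization*, vol. 43, pp. 970–985, 2004.

[2] D. Meidner and B. Vexler, "A priori error estimates for space-time finite element discretization of parabolic optimal control problems. II. Problems with control constraints," *SIAM Journal on Control and Optimization*, vol. 47, pp. 1301–1329, 2008.

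[3] C. Hou, Y. Chen, and Z. Lu, "Superconvergence property of finite element methods for parabolic optimal control problems," *Journal of Industrial and Management Optimization*, vol. 7, pp. 927–945, 2011.

[4] I. Neitzel and B. Vexler, "A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems," *Numerische Mathematik*, vol. 120, pp. 345–386, 2012.

[5] Y. Dai and Y. Chen, "Superconvergence for general convex optimal control problems governed by semilinear parabolic equations," *ISRN Applied Mathematics*, 2014.

[6] S. Larsson and J.-M. Sanz-Serna, "A shadowing result with applications to finite element approximation of reaction-diffusion equations," *Mathematics of Computation*, vol. 68, pp. 55–72, 1999.

[7] A. Porretta and E. Zuazua, "Long time versus steady state optimal control," *SIAM Journal on Control and Optimization*, vol. 51, pp. 4242–4273, 2013.

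[8] L. Grüne, M. Schaller, and A. Schiela, "Sensitivity analysis of optimal control for a class of parabolic PDEs motivated by model predictive control," *SIAM Journal on Control and Optimization*, vol. 57, pp. 2753–2774, 2019.

[9] L. Grüne, M. Schaller, and A. Schiela, "Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 27, article 56, 2021.

[10] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM Journal on Optimization*, vol. 32, pp. 1156–1183, 2022.

[11] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, vol. 34, pp. 251–270, 1973.

[12] E. Casas and F. Tröltzsch, "Second order optimality conditions and their role in PDE control," *Jahresbericht der Deutschen Mathematiker-Vereinigung*, vol. 117, pp. 3–44, 2015.

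[13] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd edition, Springer, Berlin, 2006.

[14] J.-C. Saut and B. Scheurer, "Unique continuation for some evolution equations," *Journal of Differential Equations*, vol. 66, pp. 118–139, 1987.

[15] G. Savaré, "On the regularity of the positive part of functions," *Nonlinear Analysis*, vol. 27, pp. 1055–1074, 1996.
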